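# A Short Proof of Convergence Rates for a Corrected Large Volatility Matrix Estimator under Noise, Finite-Variation Jumps, and Asynchronization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Guo, Li and Tang (2023) state an entrywise rate $n^{-1/6}$ and a spectral-norm rate for estimating a sparse integrated volatility matrix from noisy, asynchronous prices with jumps. Their two theorems are false as printed: we give a model that meets all their assumptions and in which their estimator is inconsistent. We then give a short proof of the same rates for a different estimator. We assume sampling gaps of order $1/n$, spot variances with $\alpha\ge2$ moments, independent noise with $2\alpha$ moments, and jumps of finite variation. The entrywise bound also requires $2\alpha$ moments of the total variation of drift and jumps, and no estimator can do with fewer. The spectral bound requires only $\alpha$ such moments, with jump sizes capped at one. The proof consists of one martingale estimate and one deterministic counting lemma.

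**Keywords:** high-frequency data; large volatility matrix; jumps; pre-averaging; trimming

**MSC:** 62H12; 62G05; 62G35; 60G44

## 1. Introduction

Transaction data allow the daily volatility matrix of $p$ assets to be estimated from about $n$ prices per asset. The recorded prices contain micro-structure noise, different assets trade at different times, and the efficient prices jump. When $p$ grows with $n$, all three effects must be controlled uniformly over the $p^2$ entries.

For continuous prices, Wang and Zou [1] proved the entrywise rate $n^{-1/6}$ for a two-scale estimator, with separate propositions for noise, asynchronization and discretization. They deduced a spectral-norm rate by the thresholding method of Bickel and Levina [2]. Tao, Wang and Chen [3] later reached the optimal dependence on $n$.

Jumps are usually removed by truncating large returns [4]. Under noise, the truncation is applied to local averages [5]. Koike [6] proved a central limit theorem for a truncated pre-averaging estimator for two noisy, asynchronous assets. The closest high-dimensional result known to us is that of Shin, Kim and Fan [7], for bounded volatility and jumps of finite activity. They synchronize the data, truncate pre-averaged products, and subtract a separately truncated estimate of the noise bias.

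Guo, Li and Tang [8] truncate the raw returns in the estimator of [1] and state that the rates of [1] persist under jumps. This statement cannot be proved, because their estimator is inconsistent (Proposition 1). Moreover, their moment assumptions are too weak for any estimator to satisfy their entrywise bound uniformly (Proposition 2).

This paper therefore proves corrected theorems, which keep both rates of [8] for every $\alpha\ge2$ and every sparsity exponent. There are two corrections:

- The estimator is replaced.
- Moments are imposed on the spot variances, as in [1], and on the variation of the drift and jumps.

Our estimator pre-averages the even and the odd ticks separately, multiplies the results, and drops the $k$ windows with the largest returns. The two factors have independent noise, so there is no bias correction and no separate diagonal case. The windows lie in calendar time, so there is no synchronization. Drift and jumps are removed together by a pathwise inequality, so there is no localization and no estimate of the probability of detecting a jump. These omissions make the proof simpler than those in [1,6,7]. We do not recover the limit law of [6] or the exponential tails of [7].

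The ingredients have precedents. Pre-averaging is due to [9,10], and calendar-time sine weights for asynchronous data appear in [11]. Overlapping windows whose squares sum to one come from signal processing [12], and sample splitting is a standard way to remove a variance bias. Inatsugu and Yoshida [13] filter jumps by rank, for one asset without noise. Comparing a trimmed sum with a truncated one is familiar from robust mean estimation [14]. The final thresholding step is the argument of [2]. Our contribution is the combination and its analysis through Lemma 2.

Section 2 gives the model and Section 3 the estimator. The results are stated in Section 4 and proved in Section 5. Section 6 concludes.

## 2. Methodology

### 2.1. Price Model

The log price $\mathbf X=(X_1,\dots,X_p)^T$ is an Itô semimartingale on $[0,1]$ with respect to a filtration $(\mathcal F_t)$. It has drift $\mathbf b$, diffusion matrix $\sigma$, and jump compensator $dt\,F_t(dx)$. As in the proof in [8], the jumps have finite variation, that is, $\int_0^1\!\int(|x|\wedge1)F_t(dx)\,dt<\infty$ almost surely. Hence

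$$
\mathbf X=\mathbf X(0)+\mathbf L+\mathbf J,\qquad 
\mathbf L(t)=\int_0^t\sigma(s)^Td\mathbf B_s,\qquad 
\mathbf J(t)=\int_0^t\mathbf b'(s)\,ds+\sum_{s\le t}\Delta\mathbf X(s),
\tag{1}
$$

where $\mathbf B$ is a standard Brownian motion and $\mathbf b'(t)=\mathbf b(t)-\int_{|x|\le1}xF_t(dx)$. The target is

$$
\Gamma=\int_0^1\gamma(t)\,dt,\qquad \gamma=\sigma^T\sigma .
$$

Drift and jumps enter our bounds only through

$$
V_i(c)=\int_0^1|b_i'(t)|\,dt+\sum_{t\le1}\big(|\Delta X_i(t)|\wedge c\big),\qquad c\in\{1,\infty\}.
\tag{2}
$$

Thus $V_i(\infty)$ is the total variation of $J_i$. There may be infinitely many jumps, and they may depend on the continuous part.

### 2.2. Observed Data

Asset $i$ is recorded at deterministic times $t_{i,0}<\dots<t_{i,n_i}$ in $[0,1]$, and $n$ is the average of the $n_i$. The data are

$$
Y_i(t_{i,r})=X_i(t_{i,r})+\epsilon_i(t_{i,r}).
\tag{3}
$$

**Assumption 1.** The variables $\epsilon_i(t_{i,r})$ are centered, mutually independent, and independent of $\mathcal F_1$.

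## 3. The Estimator of the Large Volatility Matrix

Let $m=\lceil\sqrt n\,\rceil$ and define the windows

$$
g_l(t)=\cos\Big(\frac\pi2(mt-l)\Big)\mathbf 1\{|mt-l|\le1\},\qquad l=2,\dots,m-2 .
$$

They vanish on $[0,1/m]$ and on $[1-1/m,1]$. Since $\cos^2+\sin^2=1$,

$$
\sum_l g_l(t)^2=1\qquad\text{for } 2/m\le t\le1-2/m .
\tag{4}
$$

Pre-average the even ticks ($e=0$) and the odd ticks ($e=1$) of each asset:

$$
Z^e_{il}=\sum_{\substack{0\le r\le n_i-2\\ r\equiv e\ (\mathrm{mod}\ 2)}}g_l(t_{i,r})\big[Y_i(t_{i,r+2})-Y_i(t_{i,r})\big].
\tag{5}
$$

For $z=(x,y)\in\mathbb R^2$, write $|z|=\max(|x|,|y|)$ and $Q(z)=xy$. Fix an integer $k\ge1$. Given $i\le j$, put $z_l=(Z^0_{il},Z^1_{jl})$. Let $S$ consist of the $k$ indices with the largest $|z_l|$, with ties broken by index, and set

$$
\tilde\Gamma_{ij}=\tilde\Gamma_{ji}=\sum_{l\notin S}Q(z_l).
\tag{6}
$$

For large $p$ we use the sparsity condition of [1,8], with the convention $0^0=0$.

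**Assumption 2.** For some $0\le\delta<1$, a deterministic $\pi(p)$, and a random variable $M>0$ with $EM\le C$,

$$
\max_i\sum_{j=1}^p|\Gamma_{ij}|^\delta\le M\pi(p).
$$

For a threshold $0<\omega\le k$, the final estimator is

$$
\hat\Gamma_{ij}=\tilde\Gamma_{ij}\mathbf 1\{|\tilde\Gamma_{ij}|\ge\omega\}.
\tag{7}
$$

The case of interest is $\omega\to0$. In the degenerate case $\omega>k$ we put $\hat\Gamma=0$, so that no restriction on the growth of $p$ is needed.

**Remark 1.** The estimator of [8] uses an integer $N$ (called $m$ there), $K=\lfloor n/N\rfloor$, and the previous-tick returns $\Delta_l^sY_i$ along the grids $\{l/N+(s-1)/n\}_l$. It starts from

$$
T_{ij}=\frac1K\sum_{s=1}^K\sum_{l=1}^{N-1}\Delta^s_lY_i\,\Delta^s_lY_j\,\mathbf 1\{|\Delta^s_lY_i|\le u,\ |\Delta^s_lY_j|\le u\},
\tag{8}
$$

where the conditions imposed on $u$ imply $u\to0$ and $N^{1/6}u\to\infty$. A noise correction is subtracted on the diagonal, and the entries are then hard-thresholded at $\omega$.

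## 4. Asymptotic Properties

For a matrix, $\|\cdot\|_2$ is the spectral norm and $\|\cdot\|_\infty$ is the largest absolute row sum. The first is at most the second when the matrix is symmetric. For a random variable, $\|\xi\|_{L^q}=(E|\xi|^q)^{1/q}$. Constants $C$ depend only on $\alpha$ and on the constants in the hypotheses, all of which are free of $n$ and $p$.

**Assumption 3.** For some $\alpha\ge2$ and all $i,t,r$, we have $E\gamma_{ii}(t)^\alpha\le C$ and $E|\epsilon_i(t_{i,r})|^{2\alpha}\le C$.

**Assumption 4.** For each $i$, consecutive points of $0,t_{i,0},\dots,t_{i,n_i},1$ are at distance at most $\rho$, where $\rho\le C/n$.

Throughout, $k$ is any integer with

$$
1\le k\le n^{(\alpha-1)/(4\alpha-2)},
\tag{9}
$$

and $n$ is large enough that $2\rho\le1/m$ and $k\le m-3$. The choice $k=\lfloor n^{1/6}\rfloor$ satisfies (9) for every $\alpha\ge2$.

**Theorem 1.** *Under model (1)–(3) and Assumptions 1, 3 and 4, suppose that $\max_iEV_i(\infty)^{2\alpha}\le C$. Then, for all $i,j$,*

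$$
E|\tilde\Gamma_{ij}-\Gamma_{ij}|^\alpha\le Ck^{-\alpha},\qquad 
E|\hat\Gamma_{ij}-\Gamma_{ij}|^\alpha\le C(k^{-1}+\omega)^\alpha .
\tag{10}
$$

**Theorem 2.** *Under model (1)–(3) and Assumptions 1–4, suppose that $\max_iEV_i(1)^{\alpha}\le C$. Let $\omega=k^{-1}p^{2/\alpha}h_{n,p}$, where $h_{n,p}\to\infty$ at any speed. Then*

$$
\|\hat\Gamma-\Gamma\|_2\le\|\hat\Gamma-\Gamma\|_\infty=O_P\Big(\pi(p)\big[k^{-1}p^{2/\alpha}h_{n,p}\big]^{1-\delta}\Big).
\tag{11}
$$

**Remark 2.** For every $K$, the rate $C_n$ of [8] is at least a constant times $\max\{n^{1/2}/K,(K/n)^{1/2}\}\ge n^{-1/6}$. Thus $k=\lfloor n^{1/6}\rfloor$ gives both rates of [8], and (9) permits faster ones when $\alpha>2$.

The entrywise bound in [8] is displayed for thresholded entries, but it is argued and used for unthresholded ones. The term $\omega$ in (10) is unavoidable, since a thresholded entry always misses the value $\omega/2$ by at least $\omega/2$.

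**Remark 3.** Theorem 2 needs no moments of the large jumps. Put $\lambda_i(t)=\int(|x_i|\wedge1)F_t(dx)$. Its hypothesis holds if $E|b_i(t)|^\alpha\le C$, as in [8], and $E\lambda_i(t)^\alpha\le C$.

Indeed, $|b_i'|\le|b_i|+\lambda_i$. The process $A_t=\sum_{s\le t}|\Delta X_i(s)|\wedge1$ has compensator $\int_0^t\lambda_i$ and quadratic variation at most $A_t$. After stopping $A$ at a high level, the Burkholder–Davis–Gundy inequality gives $\|A_1\|_{L^\alpha}\le C+C\|A_1\|_{L^\alpha}^{1/2}$. This bounds $\|A_1\|_{L^\alpha}$ independently of the level.

The next two results explain why the statements of [8] had to be changed. They are not used in the proofs of the theorems.

**Proposition 1.** *Let $n=N^3$, $t_{i,r}=r/n$, $X_1=X_2=(B_1+B_2)/\sqrt2$, and $X_i=B_i$ for $i\ge3$. Let the noise variables be independent fair signs. Then $\Gamma_{12}=1$, but $T_{12}\to1/4$ in probability.*

This model satisfies every assumption of [8], with the recommended $K=n^{2/3}$. The thresholded entry is $T_{12}$ or $0$, so its error exceeds $1/2$ with probability tending to one. This contradicts Theorem 1 of [8], and also its Theorem 2 whenever the bound stated there tends to zero.

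**Proposition 2.** *Consider one asset observed at the times $r/n$, with a fixed noise law, and let $0<\kappa<2\alpha$. For every $n$ and every estimator $T$, each of the following occurs in some model of the form (1).*

1. *There is no drift, $|\sigma|\le1$, there are at most $n$ jumps, and $P(|T-\Gamma|\ge1/2)\ge1/2$.*
2. *We have $\sup_tE\gamma(t)^\alpha\le1$, $EV(\infty)^\kappa\le1$, and $E|T-\Gamma|^\alpha\ge2^{-\alpha}$. The model can be chosen without drift, or else without jumps and with $\sup_tE|b(t)|^\kappa\le1$.*
3. *There are neither drift nor jumps, $\sup_tE|\sigma(t)|^\kappa\le1$, and $E|T-\Gamma|^\alpha\ge1$.*

By part 1, both theorems need some uniform control of the jumps, which [8] does not impose. By parts 2 and 3, the moment orders of drift, jumps and volatility in Theorem 1 cannot be lowered. In particular, the $\alpha$ moments of $b_i$ and $\sigma_{ii}$ assumed in [8] do not suffice for it. We do not claim that the hypotheses of Theorem 2 are minimal.

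## 5. Proofs

We use the Burkholder–Davis–Gundy inequality [15] in two standard forms, each obtained by applying Minkowski's inequality to the quadratic variation. For martingale differences $\xi_r$, $q\ge2$, and bounded deterministic $\phi$,

$$
\Big\|\sum_r\xi_r\Big\|_{L^q}^2\le C_q\sum_r\|\xi_r\|_{L^q}^2,\qquad 
\Big\|\int_0^1\phi\,dL_i\Big\|_{L^{2\alpha}}^2\le C\int_0^1\phi(t)^2\|\gamma_{ii}(t)\|_{L^\alpha}\,dt .
\tag{12}
$$

Since $|\gamma_{ij}|\le(\gamma_{ii}+\gamma_{jj})/2$, Assumption 3 gives $\|\gamma_{ij}(t)\|_{L^\alpha}\le C$ and $\|\Gamma_{ij}\|_{L^\alpha}\le C$.

Fix $i\le j$. Let $\phi_l$ equal $g_l(t_{i,r})$ on $(t_{i,r},t_{i,r+2}]$ for even $r$, and zero elsewhere. Define $\psi_l$ in the same way from the odd ticks of asset $j$. Both functions take values in $[0,1]$. Because $2\rho\le1/m$, both vanish outside

$$
I_l=\big((l-1)/m,\ (l+2)/m\big],
$$

and each time lies in at most three of these intervals. By linearity,

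$$
z_l=a_l+f_l,\qquad f_l=\Big(\int\phi_l\,dJ_i,\ \int\psi_l\,dJ_j\Big),
$$

where $a_l$ is $z_l$ computed from $L+\epsilon$ in place of $Y$. The map $x\mapsto x\wedge c$ is subadditive on $[0,\infty)$, so

$$
\sum_l\big(|f_l|\wedge c\big)\le3V_i(c)+3V_j(c).
\tag{13}
$$

The theorems follow from (13) and the two lemmas proved after them.

**Proof of Theorem 1.** Put

$$
R_{ij}=\sum_lQ(a_l)-\Gamma_{ij},\qquad U_{ij}=k\Big(\frac2k\sum_l|a_l|^{2\alpha}\Big)^{1/(2\alpha)}.
$$

Condition (9) gives $k\le m^{1/2}$ and $k^{2\alpha-1}\le m^{\alpha-1}$. Hence, by Lemma 1,

$$
\|kR_{ij}\|_{L^\alpha}\le C,\qquad EU_{ij}^{2\alpha}\le Ck^{2\alpha-1}m^{1-\alpha}\le C.
\tag{14}
$$

Let $v=\big(1+U_{ij}+6V_i(c)+6V_j(c)\big)/k$. Then $\sum_l(|a_l|/v)^{2\alpha}\le k/2$. If $v\le c$, then (13) gives $\sum_l\big((|f_l|/v)\wedge1\big)\le k/2$, and Lemma 2 yields $|\tilde\Gamma_{ij}-\Gamma_{ij}|\le|R_{ij}|+6kv^2$. If $v>c$, then $kc^2\le kv^2$. In both cases,

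$$
|\tilde\Gamma_{ij}-\Gamma_{ij}|\wedge kc^2\le|R_{ij}|+\frac6k\big(1+U_{ij}+6V_i(c)+6V_j(c)\big)^2 .
\tag{15}
$$

No moment of $V_i(c)$ has been used so far.

Taking $c=\infty$ and $L^\alpha$ norms in (15) proves the first bound in (10). If $\omega\le k$, the second follows because thresholding moves an entry by at most $\omega$. If $\omega>k\ge1$, it follows from $\|\Gamma_{ij}\|_{L^\alpha}\le C$. $\square$

**Proof of Theorem 2.** By Markov's inequality and a union bound, the maximum of $d$ variables bounded in $L^q$ is $O_P(d^{1/q})$. By (14) and the hypothesis, the maxima of $k|R_{ij}|$, of $U_{ij}^2$, and of $V_i(1)^2$ are therefore all $O_P(p^{2/\alpha})$. So (15) with $c=1$ gives

$$
\max_{i,j}\big(|\tilde\Gamma_{ij}-\Gamma_{ij}|\wedge k\big)=O_P(k^{-1}p^{2/\alpha})=o_P(\omega).
$$

If $\omega\le k$, then $\max_{i,j}|\tilde\Gamma_{ij}-\Gamma_{ij}|\le\omega/2$ with probability tending to one. On this event, a retained entry has error at most $\omega/2\le|\Gamma_{ij}|$, and a deleted entry has error $|\Gamma_{ij}|\le3\omega/2$. Thus, for all $i,j$,

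$$
|\hat\Gamma_{ij}-\Gamma_{ij}|\le|\Gamma_{ij}|\wedge\tfrac32\omega\le|\Gamma_{ij}|^\delta\big(\tfrac32\omega\big)^{1-\delta}.
\tag{16}
$$

If $\omega>k$, then $\omega^2>p^{2/\alpha}h_{n,p}$, so $\max_{i,j}|\Gamma_{ij}|=\max_i\Gamma_{ii}=O_P(p^{1/\alpha})=o_P(\omega)$. As $\hat\Gamma=0$, (16) again holds with probability tending to one.

Summing (16) over $j$ and applying Assumption 2 proves (11). $\square$

**Lemma 1.** *Under Assumptions 1, 3 and 4,*

$$
E|a_l|^{2\alpha}\le Cm^{-\alpha},\qquad\Big\|\sum_lQ(a_l)-\Gamma_{ij}\Big\|_{L^\alpha}\le Cm^{-1/2}.
$$

**Proof of Lemma 1.** The function $g_l$ has total variation $2$ and changes by at most $Cm\rho\le C/m$ over a time $2\rho$. It vanishes at the first and last tick of either parity. Summation by parts therefore writes the first coordinate of $a_l$ as

$$
\int\phi_l\,dL_i+\sum_{r\ge2\text{ even}}w_r\,\epsilon_i(t_{i,r}),\qquad w_r=g_l(t_{i,r-2})-g_l(t_{i,r}).
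$$

Here $w_r=0$ unless $t_{i,r}\in I_l$, and $\sum w_r^2\le\max|w_r|\sum|w_r|\le C/m$. Also $\int\phi_l^2\le3/m$. The second coordinate has the same form, so (12) gives the first claim.

Now put

$$
D_l=Q(a_l)-\int_0^1\phi_l\psi_l\gamma_{ij}\,dt .
$$

The first claim and Minkowski's inequality give $\|D_l\|_{L^\alpha}\le C/m$. Let $\mathcal G_l$ be generated by $\mathcal F_{(l-1)/m}$ and the noise up to time $(l-1)/m$. Then $D_l$ is $\mathcal G_{l+3}$-measurable.

The two noise sums in $a_l$ use disjoint sets of variables, even when $i=j$. They are centered, independent of each other, and jointly independent of $\mathcal F_1\vee\mathcal G_l$. Together with the Itô isometry, this gives $E[D_l\mid\mathcal G_l]=0$. Applying (12) to each residue class of $l$ modulo $3$ yields

$$
\Big\|\sum_lD_l\Big\|_{L^\alpha}\le Cm^{-1/2}.
$$

Finally, $\phi_l$ and $\psi_l$ are uniformly within $C/m$ of $g_l$. By (4), $|\sum_l\phi_l\psi_l-1|$ is at most $C/m$ on $[2/m,1-2/m]$, and it is at most $2$ elsewhere. Hence

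$$
\Big\|\sum_l\int_0^1\phi_l\psi_l\gamma_{ij}\,dt-\Gamma_{ij}\Big\|_{L^\alpha}\le C\int_0^1\Big|\sum_l\phi_l\psi_l-1\Big|\,dt\le\frac Cm .
$$

Adding the last two bounds proves the second claim. $\square$

**Lemma 2.** *Let $z_l=a_l+f_l$ be any finite family in $\mathbb R^2$, and let $S$ consist of $k$ indices with the largest $|z_l|$. Suppose that $v>0$ satisfies*

$$
\sum_ld_l\le k,\qquad\text{where } d_l=(|a_l|/v)^{2\alpha}+\big((|f_l|/v)\wedge1\big).
$$

*Then*

$$
\Big|\sum_{l\notin S}Q(z_l)-\sum_lQ(a_l)\Big|\le6kv^2 .
$$

**Proof of Lemma 2.** By scaling, take $v=1$. If $d_l<1$, then $|a_l|<1$ and $|f_l|\le d_l<1$, so $|z_l|<2$. At most $k$ indices have $d_l\ge1$. Therefore $|z_l|<2$ for every $l\notin S$.

Since $|Q(a_l)|\le|a_l|^2\le\max(1,d_l)$, the index $l$ contributes to the difference at most

$$
\begin{cases}
|Q(a_l)|\le1+d_l, & l\in S,\\[2pt]
|Q(z_l)|+|Q(a_l)|\le4+d_l\le5d_l, & l\notin S,\ d_l\ge1,\\[2pt]
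|Q(z_l)-Q(a_l)|\le(|z_l|+|a_l|)\,|f_l|\le3d_l, & l\notin S,\ d_l<1 .
\end{cases}
$$

The total is at most $k+5\sum_ld_l\le6k$. $\square$

This completes the proofs of both theorems. It remains to verify the counterexamples.

**Proof of Proposition 1.** The sum (8) involves at most $N^3$ increments of the Brownian motion $W=X_1=X_2$, each of variance $1/N$. All are at most $u$ in absolute value, except on an event of probability at most $2N^3e^{-Nu^2/2}\to0$.

The noise increments lie in $\{0,\pm2\}$. Off the exceptional event, and once $u<1$, a term is thus retained exactly when both of its noise increments vanish. Writing $\chi_l^s$ for the indicator of this, we get

$$
T_{12}=\frac1K\sum_{s=1}^K\sum_{l=1}^{N-1}(\Delta_l^sW)^2\chi_l^s .
$$

Successive products of independent fair signs are again independent fair signs. So, for fixed $s$, the $\chi_l^s$ are independent Bernoulli$(1/4)$ variables, independent of $W$. Each inner sum therefore has mean $(N-1)/(4N)$ and variance at most $1/N$. By the triangle inequality, the average of these sums tends to $1/4$ in $L^2$. $\square$

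**Proof of Proposition 2.** Let $H$ be a random walk on the grid $r/n$ with independent $\mathcal N(0,1/n)$ steps. Extend it to $[0,1]$ either linearly or by making each step at an independent uniform time in its interval. The first extension is a pure drift. The second is a driftless jump process whose compensator is absolutely continuous in time. In both cases $H$ has the law of $B$ on the grid, and its total variation has all moments.

For part 1, the models $X=B$ and $X=H$ produce identically distributed data, with $\Gamma=1$ and $\Gamma=0$. The claim follows because $P(|T-1|\ge1/2)+P(|T|\ge1/2)\ge1$.

For part 2, let $\theta\ge1$, and let $\xi$ be an independent, $\mathcal F_0$-measurable Bernoulli variable with mean $\theta^{-2\alpha}$. Compare $X=\theta\xi B$ with $X=\theta\xi H$. In both models $E\gamma(t)^\alpha\le1$. The $\kappa$-th moments of $V(\infty)$ and $b(t)$ are $O(\theta^{\kappa-2\alpha})$ for fixed $n$, hence at most $1$ for large $\theta$. The pair $(\xi,T)$ has the same law in the two models, and

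$$
\|T-\theta^2\xi\|_{L^\alpha}+\|T\|_{L^\alpha}\ge\|\theta^2\xi\|_{L^\alpha}=1 .
$$

So the $L^\alpha$ error is at least $1/2$ in one of them.

For part 3, give $\xi$ the mean $\theta^{-\kappa}$, and compare $X=\theta\xi B$ with $X=\theta\xi B/2$. The laws of $B$ and $B/2$ on the grid are equivalent, so their total variation distance is $1-2c_n$ for some $c_n>0$. Scaling and adding independent noise do not increase this distance. Given $\xi=1$, the two values of $\Gamma$ differ by $3\theta^2/4$. In one of the models, $T$ therefore errs by at least $3\theta^2/8$ with conditional probability at least $c_n$. Its risk there is at least $c_n(3/8)^\alpha\theta^{2\alpha-\kappa}$, which exceeds $1$ for large $\theta$. $\square$

## 6. Conclusions

The rates announced in [8] fail for the estimator proposed there. They hold for the trimmed estimator (6)–(7) when the jumps have finite variation and the assumptions of Theorems 1 and 2 are met. The main simplification is that Lemma 2 is deterministic. It may be applied at a level that depends on the whole path, so the martingale estimate never involves jumps or trimming. Jumps of infinite variation and serially dependent noise are not covered. The best entrywise rate obtained, $n^{-(\alpha-1)/(4\alpha-2)}$, approaches $n^{-1/4}$ as $\alpha$ grows, and we do not know whether it is optimal for fixed $\alpha$.
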